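\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage[margin=1in]{geometry}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\Cone}{\mathrm{Cone}}
\newcommand{\NP}{\mathsf{NP}}
\newcommand{\EXP}{\mathsf{EXP}}
\newcommand{\NEXP}{\mathsf{NEXP}}
\newcommand{\coNEXP}{\mathsf{coNEXP}}
\newcommand{\RE}{\mathsf{RE}}

\title{\textbf{Deciding When Bidirectionality is Necessary:\\
coNEXP-Completeness for Flag-Free Cellular Machines\\
with Path-Support Output}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Aono exhibited topologies on which a cellular machine for exact-arrival multi-agent path finding must pass
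information in both temporal directions. We ask how such topologies can be recognized. Say that a topology
\emph{needs bidirectionality} if no deterministic machine without global flags, forward-only or backward-only,
outputs a valid path-support mask on every feasible query, even with cavities supplied. With the number of
agents unrestricted, this property is $\coNEXP$-complete. Hardness holds at depth two, where each single query
is a bipartite matching problem, and separately at bounded degree and logarithmic depth. Aono's impossibility is
witnessed by two queries; on $N$ cells the smallest witness can require $2^{\Omega(N)}$. With $k$ flags and $R$
rounds, $kR\le2N$ always suffices for a one-directional machine, yet for each fixed $\eta>0$ it is $\NEXP$-hard
to distinguish $kR=0$ from $kR\ge N^{1-\eta}$. If the cells may share finite-dimensional entanglement, some
topologies that need bidirectionality acquire a zero-error forward-only machine with no flags, and whether a
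given depth-two topology does is undecidable. The output convention matters: if single paths are demanded and
every agent has an isolated private cell, existence of a deterministic flag-free forward-only machine is only
$\NP$-complete.
\end{abstract}

\noindent\textbf{Keywords:} multi-agent path finding; exact arrival; cellular machine; path-support; one-way
communication; dependency quantified formulas; nonlocal games; global aggregate flags.

\section{Introduction}

\subsection{The question}

In the cellular machines of Aono \cite{aono}, each cell of each agent's space-time graph is an automaton. A query
pins the agents' departures and arrivals, and each cell must announce whether it belongs to a conflict-free
solution. Aono's twelve-cell topology defeats every machine that has no global flags and sends no message toward
earlier times. The proof compares two queries. They force opposite outputs at one cell, which cannot tell them
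apart. The same paper notes that other multi-agent families need no backward communication at all.

The topology is known offline, so a designer would like to inspect it and learn which case applies. \emph{On
which topologies is bidirectionality necessary, and is the reason always a few conflicting queries?} We
determine the complexity of the first question and answer the second in the negative. There is another
obstruction, in which no individual choice is forced. The cells must instead agree in advance on conventions for
sharing slots, and the consistency of those conventions can encode any nondeterministic exponential-time
computation.

\subsection{Why all feasible queries}

We require correctness on \emph{every} feasible query. This is the main difficulty in the reduction. In the usual
encoding of a formula by path finding, an agent sets a variable by choosing a branch. Here a query may pin that
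agent inside either branch, at a cell that the other agents cannot see when they choose. Such a query can defeat
all forward-only machines whether or not the formula is true.

Our remedy is to replace each contested slot by a \emph{bundle} of three, shared by two claimants and a third
agent that may be pinned in any one of them. There is physical room for all three agents. But a claimant's cells
do not know which slot is pinned, so the claimant can rely on the bundle only by reserving two slots, and two
claimants cannot both do that. A claimant that is itself pinned in the bundle takes only one slot. Thus pinning
it makes its rival's task easier.

\subsection{What the title assumes}

\begin{enumerate}[leftmargin=2.8em,itemsep=1pt,label=(A\arabic*)]
\item \textbf{The input} is an explicit topology as in \cite{aono}: any number of agents, each with its own ranked
DAG, coupled by vertex conflicts.
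\item \textbf{The task} is to output some valid path-support mask on each feasible query. Pins may lie at any
rank, and a start may equal its goal.
\item \textbf{The machines} are deterministic and flag-free, unless stated otherwise. Their code may depend on the
topology, and neither rounds nor memory are bounded.
\end{enumerate}

\subsection{Contributions}

\begin{enumerate}[leftmargin=1.6em,itemsep=2pt]
\item \textbf{Theorem~\ref{thm:two}}: for each fixed number of agents, at least two, existence of a forward-only
machine is $\NP$-complete.
\item \textbf{Theorem~\ref{thm:main}}: with the number of agents unrestricted it is $\NEXP$-complete, and needing
bidirectionality is $\coNEXP$-complete. Hardness holds at depth two, which is optimal, and separately at bounded
degree and logarithmic depth.
\item \textbf{Corollary~\ref{cor:witness}}: necessity has no general system of short certificates, and
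exponentially many queries may be needed to exhibit it.
\item \textbf{Theorem~\ref{thm:flags}}: the flag budget of a one-directional machine is $\NEXP$-hard to approximate
over almost its entire range, also for randomized machines.
\item \textbf{Theorem~\ref{thm:quantum}}: finite-dimensional entanglement can replace the backward channel with
zero error, and deciding whether it does is $\RE$-complete.
\item \textbf{Proposition~\ref{prop:thin}}: for single-path output, when every agent has an isolated private cell,
the forward-only problem drops to $\NP$.
\end{enumerate}

\subsection{Relation to Aono's paper}

We take from \cite{aono} the model, the cone lemma, transcript counting, and the use of a time-reversed component
to exclude the second direction. We also reuse its device of concealing a goal behind unchanged cavity bits. That
paper treats specific families and does not pose the recognition problem.

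\section{Preliminaries}

\subsection{Instances}

A \emph{topology} assigns to each agent a finite nonempty DAG. Its vertices are \emph{cells}, each cell has a
nonnegative rank, and each edge raises rank by one. The cells of all agents are partitioned into \emph{slots}. A
slot represents a location at a time, so its cells have equal rank and belong to different agents. Two cells in
one slot are \emph{conflict-adjacent}, and a cell alone in its slot is \emph{private}. The \emph{fabric} consists
of the DAG edges and the conflict adjacencies. We write $N$ for the number of cells. \emph{Depth} is the largest
rank, and \emph{degree} is the largest degree in the fabric.

A \emph{query} gives each agent a start and a goal, its \emph{pins}, joined by a directed path of length at least
zero. There are at most $4^N$ queries. The agent's \emph{cavity} is the union of these paths. A \emph{mask} marks
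each cell ON or OFF. It is \emph{valid} if
\begin{enumerate}[leftmargin=2.8em,itemsep=0pt,label=(V\arabic*)]
\item all pins are ON;
\item each ON cell other than a start has an ON predecessor, and each ON cell other than a goal has an ON
successor;
\item no slot contains two ON cells.
\end{enumerate}
Conditions (V1) and (V2) say that each agent's ON cells form a union of start--goal paths, called a
\emph{path-support}. In particular they lie in its cavity. A query is \emph{feasible} if it has a valid mask.

A \emph{parking cell} is a private cell without edges. An agent is \emph{parked} when both its pins are there.

\subsection{Dependency formulas}

A \emph{dependency formula} $\Phi$ has universal variables $x_1,\dots,x_n$, with $x_i$ ranging over a finite set
$\Delta_i$ of size at least two. It also has Boolean existential variables $y$, each with a dependency set
$D_y\subseteq\{1,\dots,n\}$. Its \emph{literals} are $y$, $\neg y$ and $[x_i\ne c]$. Put
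$D_{\neg y}=D_y$ and $D_{[x_i\ne c]}=\{i\}$. The formula has $m$ nonempty clauses, each with at most $t$ literals.
By adding tautologies we assume that every literal occurs.

A \emph{strategy} gives each $y$ as a function of $(x_i)_{i\in D_y}$. It \emph{wins at} $x$ if all clauses are then
satisfied. The formula is \emph{true} if some strategy wins everywhere. These are the dependency quantified
formulas of \cite{petersonreif}, and we need a standard gap version of their hardness.

\begin{lemma}[Hard formulas]\label{lem:hard}
Every language in $\NEXP$ reduces in polynomial time to dependency formulas with Boolean domains, $t=3$, and at
most two occurrences of each literal, as follows. Members map to true formulas. Nonmembers map to formulas for
which, under some distribution on $x$, every strategy loses with probability at least $1/2$.
\end{lemma}

\begin{proof}
Every language in $\NEXP$ has a two-prover one-round proof system with a polynomial-time verifier, perfect
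completeness and soundness error at most $1/2$ \cite{bfl,fl}. Take as universal variables the verifier's random
bits and the bits of two questions. Take as existential variables the answer bits, each depending on its own
prover's question. Require that the verifier accepts whenever the questions are those generated by the random
bits. Convert the circuit for this condition to 3-CNF, with gate variables that depend on all of $x$. For the
distribution, use uniform random bits together with their questions.

Finally, replace the occurrences of each variable $v$ by new existential variables $v_1,\dots,v_r$ with the same
dependency set ($\{i\}$ if $v=x_i$). Add the implications $v\to v_1\to\dots\to v_r\to v$. This preserves both
cases.
\end{proof}

\section{The machine class}

A machine in the class $\mathrm{CellularEA}(k)$ of \cite{aono} has one finite automaton per cell. The input of a
cell is its \emph{label}: three bits stating whether it is its agent's start, is its agent's goal, and lies in its
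agent's cavity. Cells exchange messages over the fabric for a query-independent number $R$ of synchronous rounds,
and then each outputs its bit of the mask. In each round, $k$ one-bit aggregates of the cell states, the
\emph{flags}, are shown to all cells. A machine is \emph{forward-only} if nothing depends on messages sent against
the direction of a DAG edge. \emph{Backward-only} is the mirror notion.

For a set $Z$ of cells, let $\Cone(Z)$ contain the cells from which $Z$ can be reached along forward edges and
conflict adjacencies. Two facts will be used repeatedly. The cone of a cell meets that cell's rank only in its
own slot, and it meets no higher rank. A parking cell lies in no other cell's cone. Since cones are unions of
slots, the extra input in the ``generous'' variant of \cite{aono}, namely the cavity bits of conflict neighbours,
changes nothing below.

\begin{definition}
A \emph{forward rule} gives the output of each cell $z$ as a function of the labels on $\Cone(z)$. A topology is
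\emph{forward-solvable} if some forward rule outputs a valid mask on every feasible query. Backward rules and
backward-solvability are defined by reversing time. A topology \emph{needs bidirectionality} if it is solvable in
neither direction.
\end{definition}

\begin{lemma}[Machines and rules]\label{lem:rules}
Flag-free forward-only machines compute exactly the forward rules. For a forward-only machine with $k$ flags and
$R$ rounds, there are $2^{kR}$ forward rules such that on each query the machine agrees with one of them.
\end{lemma}

\begin{proof}
By induction on rounds, a cell of a flag-free forward-only machine depends only on labels in its cone
\cite[Lemma 2]{aono}. Conversely, flooding along the permitted channels collects these labels in $2d+1$ rounds at
depth $d$. For the last assertion, substitute each possible string of $kR$ bits for the flags.
\end{proof}

Flooding in both directions solves every topology \cite[Proposition 2]{aono}, so the terminology is accurate.

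\begin{lemma}[Upper bounds]\label{lem:upper}
Forward-solvability is in $\NEXP$, and in $\NP$ for any fixed number of agents. The same holds for
backward-solvability.
\end{lemma}

\begin{proof}
Guess a valid mask for each feasible query. Check that whenever two queries have equal labels on $\Cone(z)$, their
masks agree at $z$. This takes time $2^{O(N)}$. With $a$ agents there are at most $N^{2a}$ queries, and feasibility
is decided by a sweep over ranks with at most $(N+1)^a$ joint positions per rank.
\end{proof}

\subsection{Randomized and entangled machines}\label{sec:behaviours}

A \emph{randomized} machine is a distribution over deterministic machines with the same $k$ and $R$. An
\emph{entangled} forward-only machine has no flags, but each cell has a finite-dimensional quantum register. The
registers start in a joint state independent of the query. Each cell may measure its own register as directed by
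its classical state. Messages are classical and use only forward edges and conflict adjacencies.

A cone receives no message from outside. Hence in an entangled machine the outputs on $Z$ result from a
measurement of the registers in $\Cone(Z)$, selected by the labels in $\Cone(Z)$. Deterministic, randomized and
entangled flag-free forward-only machines therefore all satisfy the following no-signalling condition
(compare \cite{gkm}).

\begin{definition}
A \emph{forward behaviour} assigns a distribution on masks to each feasible query, so that for every set $Z$ of
cells the marginal on $Z$ depends only on the labels on $\Cone(Z)$.
\end{definition}

The \emph{error} of a machine or behaviour is the maximum, over feasible queries, of the probability of an invalid
mask.

\section{Warm-up: two agents and a hypergraph}

Let $H$ be a hypergraph whose edges have at least two vertices. In the topology $T(H)$ each of two agents has a
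private source at rank $0$, a cell for each vertex at rank $1$, and a private sink for each hyperedge at rank $2$.
The source precedes every vertex, and each vertex precedes the hyperedges containing it. The two cells of a vertex
share a slot.

\begin{theorem}[A fixed number of agents]\label{thm:two}
$T(H)$ is forward-solvable if and only if $H$ is $2$-colourable. For each fixed $a\ge2$, forward-solvability of
topologies with $a$ agents is $\NP$-complete, even at depth two.
\end{theorem}

\begin{proof}
Let $\theta_e$ send both agents from their sources to the hyperedge $e$. This query is feasible. The cone of a
vertex $v$ consists of its slot and the two sources, and its labels are the same in all $\theta_e$ with $v\in e$.
Given a forward rule, colour $v$ by the output of the first agent's cell in these queries. If the rule is correct on
$\theta_e$, each agent has an ON cell in $e$, so by (V3) both colours occur in $e$.

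Conversely, take a proper colouring by the two agents' names. Each cell outputs its cavity bit, with one
exception. If both cells of a slot lie in cavities, only one is ON: the pin if there is one, and otherwise the cell
named by the colour. An agent that does not run from source to sink has only pins in its cavity, and is served.
Consider an agent running from its source to $e$. If the other agent also runs from source to sink, the first
keeps a vertex of its own colour. Otherwise it loses at most one vertex of $e$.

Hypergraph $2$-colourability is $\NP$-complete \cite{lovasz}. Add one-cell private agents to reach $a$, and apply
Lemma~\ref{lem:upper}.
\end{proof}

For the triangle this gives a fourteen-cell topology that is not forward-solvable, although in the three queries
$\theta_e$ no cavity cell other than a pin has a forced output. Depth two is the least possible, since at depth one
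every cavity cell is a pin.

\begin{lemma}[The reversed triangle]\label{lem:triangle}
Let $\Lambda$ be the time reversal of $T(H)$ for $H$ a triangle. Then $\Lambda$ is forward-solvable, and every
randomized flag-free backward-only machine on $\Lambda$ has error at least $1/3$.
\end{lemma}

\begin{proof}
By the preceding proof, every backward rule fails on one of the three reversed queries $\theta_e$. For a forward
rule, again output cavity bits and give a contested slot to its pin if it has one. Otherwise both agents run from
source to sink, and the slot sees both sources, which are edges of the triangle. If these edges differ, give the
slot to the first agent; each agent also has an uncontested vertex. If they coincide, give the smaller vertex to
the first agent and the larger to the second.
\end{proof}

Cones do not cross between the parts of a disjoint union of topologies. So a union is solvable in a given
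direction exactly when each part is. In particular,
\begin{equation}\label{eq:union}
T\sqcup\Lambda\text{ needs bidirectionality}\iff T\text{ is not forward-solvable}.
\end{equation}

\section{The main theorem}

\subsection{The gadget}

Fix a dependency formula $\Phi$ and a \emph{delay} $L\ge0$. Put $h=1$ if $L=0$, and $h=2$ otherwise. We construct
a topology $T_L(\Phi)$ of depth $L+2$.

\paragraph{Shared slots.}
There is a \emph{port} $\pi_i$ at rank $0$ for each universal variable. If $L\ge1$, there are two \emph{gates} at
rank $1$ for each universal literal. A \emph{bundle} is a set of three slots at rank $L+1$. Each bundle has two
\emph{claimant} agents, a dependency set $D_e$ and a colour, as follows.

\begin{center}\small
\begin{tabular}{@{}lllll@{}}
\toprule
bundle $e$ & one for each & claimants & $D_e$ & colour\\
\midrule
$e_y$ & existential variable $y$ & $F_y,\ F_{\neg y}$ & $D_y$ & $1$\\
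$e_{\ell,j}$ & universal literal $\ell$ and $1\le j\le h$ & $X_\ell,\ F_\ell$ & $D_\ell$ & $j$\\
$e_{\ell,C}$ & clause $C$ and literal $\ell\in C$ & $F_\ell,\ K_C$ & $D_\ell$ & $2+{}$position of $\ell$ in $C$\\
\bottomrule
\end{tabular}
\end{center}

The \emph{roots} of a literal are $e_y$ for $y$ and $\neg y$, and $e_{\ell,1},\dots,e_{\ell,h}$ for a universal
literal $\ell$. A claimant has one cell in each slot of each of its bundles.

\paragraph{Agents.}
Every agent has a parking cell at rank $0$. Cells not explicitly placed in a shared slot are private.
\begin{itemize}[leftmargin=1.6em,itemsep=2pt]
\item The \emph{clause agent} $K_C$ has a source at rank $L$ and a sink at rank $L+2$. Each of its bundle cells is a
successor of the source and a predecessor of the sink.
\item The \emph{literal agent} $F_\ell$ has a source at rank $L$, with an edge to each of its bundle cells. For each
clause $C\ni\ell$ it has a sink $g_{\ell,C}$ at rank $L+2$. The predecessors of this sink are the agent's cells in
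$e_{\ell,C}$ and in the roots of $\ell$.
\item The \emph{input agent} $X_\ell$, for $\ell=[x_i\ne c]$, has a source in $\pi_i$. From it run $h$ paths of
length $L$, its \emph{tracks}, which share only the source. If $L\ge1$, track $j$ passes through the $j$th gate of
$\ell$. The last cell of track $j$ has edges to the agent's three cells in $e_{\ell,j}$. All its bundle cells have
an edge to a single sink.
\item The \emph{watcher} $W_\kappa$, for $1\le\kappa\le t+2$, has a cell in every port and in every slot of every
bundle of colour $\kappa$. It has no cells above rank $L+1$. It is wired, through private cells, so that its cell in
$\pi_i$ reaches a given one of its cells in $e$ exactly when $i\in D_e$. In addition, $W_1$ has a cell without edges
in every gate.
\end{itemize}

Thus each bundle is shared by its two claimants and one watcher. The claimants are linked as shown.

\begin{center}\small
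\begin{verbatim}
 existential y:  K_C --[e(y,C)]-- F_y --[e(y)]-- F_~y --[e(~y,C')]-- K_C'
 universal l:    K_C --[e(l,C)]-- F_l --[e(l,1)...e(l,h)]-- X_l
\end{verbatim}
\end{center}

\paragraph{Two wirings.}
For $L=0$, wire the watchers by direct edges. If $t=3$, then $N=O(m)$.

For bounded degree, take the least $d\ge1$ such that $2^d$ is at least the number of ports and at least the number
of bundle slots. Put $L=2d$. In each watcher, attach a complete binary out-tree of depth $d$ to each port cell and a
complete binary in-tree of depth $d$ to each bundle cell. For each required connection, join a fresh leaf of the
out-tree to a fresh leaf of the in-tree. The result has polynomial size and depth $O(\log N)$. For the formulas of
Lemma~\ref{lem:hard}, its degree is bounded by an absolute constant.

\subsection{Serving every feasible query}

Let $\theta$ be feasible, so that no two agents have pins in one slot. Define $x(\theta)_i=c$ if
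$X_{[x_i\ne c]}$ starts in $\pi_i$. If no input agent starts there, use a fixed default value. The labels in $\pi_i$
determine $x(\theta)_i$, and
\begin{equation}\label{eq:false}
\text{if $X_\ell$ starts in its port, then $\ell$ is false at $x(\theta)$.}
\end{equation}

Call an agent \emph{spanning} if its start has rank at most $L$ and its goal has rank $L+2$. A bundle cell can lie
in a cavity without being a pin only if its agent is spanning. In that case the same is true of all three of the
agent's cells in the bundle, since they have the same predecessors and successors. We then say that the agent
\emph{wants} the bundle.

Fix values $\mathbf y$ for the existential variables, and evaluate literals at $(x(\theta),\mathbf y)$. Give
\emph{priority} in $e_y$ to the agent of the true literal, and in $e_{\ell,j}$ to $X_\ell$. In $e_{\ell,C}$, give it
to $K_C$ if $\ell$ is true and to $F_\ell$ otherwise. A claimant \emph{gets} a bundle if it wants it, and either it
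has priority or its rival does not want it.

Define a mask $M(\theta,\mathbf y)$ by induction on rank. Pins are ON. Any other cell is ON exactly when
\begin{enumerate}[leftmargin=2.4em,itemsep=0pt,label=(\roman*)]
\item it lies in its agent's cavity and has an ON predecessor;
\item its slot contains no pin; and
\item if it lies in a bundle, its agent gets that bundle.
\end{enumerate}

\begin{lemma}[Completeness]\label{lem:complete}
If $\theta$ is feasible and $(x(\theta),\mathbf y)$ satisfies all clauses, then $M(\theta,\mathbf y)$ is valid.
Consequently, for each strategy there is a forward rule that is correct on every feasible $\theta$ such that the
strategy wins at $x(\theta)$.
\end{lemma}

\begin{proof}
\emph{Slot exclusion.} Feasibility and (ii) exclude collisions involving a pin. A shared cell of a watcher lacks
predecessors or lacks successors, so it is in the cavity only as a pin. The same holds for every port cell. The only
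remaining possibility is a collision between the two claimants of a bundle, and (iii) excludes it.

\emph{Every spanning claimant gets a bundle.} A spanning $K_C$ wants all its bundles, and has priority in that of a
true literal. An agent $X_\ell$ gets all the bundles it wants. A spanning $F_\ell$ with goal $g_{\ell,C}$ wants
$e_{\ell,C}$ and the roots of $\ell$. If $\ell$ is false, it has priority in $e_{\ell,C}$. If $\ell$ is true and
existential, it has priority in its root. If $\ell$ is true and universal, then by \eqref{eq:false} $X_\ell$ does not
start in its port. So $X_\ell$ wants no root if $L=0$, and at most one of the two roots if $L\ge1$. Hence $F_\ell$
gets a root.

Moreover, a bundle that an agent gets has a slot without a pin. Only two other agents have cells in it, and each
has at most one pin at that rank.

\emph{Path-supports.} For a watcher, or a non-spanning $K_C$ or $F_\ell$, all cavity cells other than pins are
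private. Thus the whole cavity is ON. For a spanning $K_C$ or $F_\ell$, the ON cells are the two pins and a nonempty
set of bundle cells adjacent to both.

The cavity of a non-spanning $X_\ell$ is a single path. Every valid mask contains this path, so by feasibility it
meets no other agent's pin. Its bundle cells, if any, are pins. Hence all of it is ON.

Finally let $X_\ell$ be spanning. Its cavity consists of all its tracks or of a final segment of one, followed by
the corresponding bundle cells and the sink. A track can be interrupted only by a pin of $W_1$ in its gate. This
requires that $L\ge1$ and that $X_\ell$ starts in its port, and it affects at most one of the two tracks. By (i), an
interrupted track is OFF from its gate through its bundle. Every other track in the cavity is ON and continues to
at least one ON bundle cell. So (V2) holds.

\emph{Locality.} A cell sees in its own slot whether there is a pin and whether a rival wants the bundle. Its cone
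contains the cones of its predecessors. A cell in a bundle $e$ also sees the ports $\pi_i$ with $i\in D_e$, through
the watcher's cell in its slot. Given a strategy, it can therefore evaluate the literal that determines priority in
$e$.
\end{proof}

\subsection{The forced majorities}

For an assignment $x$ and a clause $C$, define the \emph{test query} $\theta_{x,C}$ as follows.
\begin{itemize}[leftmargin=1.6em,itemsep=0pt]
\item $K_C$ runs from source to sink. The other clause agents and all watchers are parked.
\item $X_\ell$ runs from source to sink if $\ell$ is false at $x$, and is parked otherwise.
\item $F_\ell$ runs from its source to $g_{\ell,C}$ if $\ell\in C$, and to a fixed one of its sinks otherwise.
\end{itemize}
A \emph{perturbation} moves some watchers from their parking cells, placing both pins of each on one of its bundle
or gate cells. Test queries and their perturbations are feasible. Indeed, exactly one input agent starts in each
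port and at most one gate is pinned. Each spanning agent can thus reach some bundle on the way to its goal, and
each bundle has at least two unpinned slots for its two claimants.

Say that an agent \emph{holds} a bundle if at least two of its three cells there are ON. In a valid mask, the two
claimants cannot both hold it.

\begin{lemma}[Forced majorities]\label{lem:majority}
Run a forward behaviour of error $\varepsilon$ on a test query.
\begin{enumerate}[leftmargin=2em,itemsep=1pt,label=(\alph*)]
\item Let $u$ be a rank-$L$ cavity cell of a spanning agent $A$. Let $E$ be the set of bundles containing the
successors of $u$ in the cavity. The probability that $u$ is ON and $A$ holds no bundle of $E$ is at most
$3^{|E|}\varepsilon$.
\item If $L\ge1$, each gate cell of a spanning input agent is OFF with probability at most $\varepsilon$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Choose a slot $\sigma_e$ in each $e\in E$. Let $B_\sigma$ be the event that $u$ is ON and that, for every
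$e\in E$, the cells of $A$ in the other two slots of $e$ are OFF. These $3^{|E|}$ events cover the event in the
statement.

The bundles in $E$ have distinct colours, so one perturbation places a watcher in every $\sigma_e$. It changes labels
only in these slots and at parking cells. None of them lies in the cone of a cell on which $B_\sigma$ depends. Hence
$B_\sigma$ has the same probability in the perturbed query. There it implies invalidity, because $u$ needs an ON
successor in the cavity and the only candidates share slots with pins. So $\Pr[B_\sigma]\le\varepsilon$.

(b) Place $W_1$ in the agent's other gate. The labels on the cone of the given cell do not change, and every valid
mask now has that cell ON.
\end{proof}

\subsection{Cone invariance}

Let $Z_y$ consist of the three cells of $F_y$ in $e_y$. Define the random bit $\hat y$ to be $1$ when $F_y$ holds
$e_y$.

\begin{lemma}[Cone invariance]\label{lem:invariance}
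In $\theta_{x,C}$, the labels on $\Cone(Z_y)$ depend only on $(x_i)_{i\in D_y}$. In particular, under a forward
behaviour the joint law of all the bits $\hat y$ does not depend on $C$.
\end{lemma}

\begin{proof}
The cone consists of the slots of $e_y$, the sources of $F_y$ and $F_{\neg y}$, some private wiring cells of $W_1$,
and the ports $\pi_i$ with $i\in D_y$. The two sources are always starts. Their successors in $e_y$ are cavity cells
and are not pins, whichever sinks are chosen. All watcher cells in the cone have zero labels. The labels in $\pi_i$
depend only on $x_i$.
\end{proof}

\begin{lemma}[Soundness]\label{lem:sound}
Put $c_t=3^t+35t+1$. For a forward behaviour of error $\varepsilon$ and any $x$, the assignment $(x,(\hat y)_y)$
violates some clause with probability at most $m\,c_t\,\varepsilon$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:invariance}, we may estimate the probability of violating $C$ in the query $\theta_{x,C}$. Exclude
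the following events.
\begin{itemize}[leftmargin=1.6em,itemsep=0pt]
\item The mask is invalid. This has probability at most $\varepsilon$.
\item The event of Lemma~\ref{lem:majority}(a) occurs at the source of $K_C$ (at most $3^t\varepsilon$), or at the
source of some $F_\ell$ with $\ell\in C$ (at most $27\varepsilon$ each).
\item For some false universal literal $\ell\in C$ and some track of $X_\ell$, its gate cell is OFF or the event of
Lemma~\ref{lem:majority}(a) occurs at its last cell (at most $8\varepsilon$ per literal).
\end{itemize}
The total probability is at most $c_t\varepsilon$. Outside these events, $K_C$ holds some $e_{\ell,C}$. Then $F_\ell$
does not hold $e_{\ell,C}$, so it holds a root of $\ell$.

If $\ell=y$, this says that $\hat y=1$. If $\ell=\neg y$, then $F_y$ does not hold $e_y$, so $\hat y=0$. Suppose that
$\ell$ is universal and false. The source of $X_\ell$ is ON, as are its gate cells if $L\ge1$. By (V2), the last cell
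of each track is ON. Hence $X_\ell$ holds every root of $\ell$, a contradiction. In all cases $\ell$ is true and $C$
is satisfied. Sum over the clauses.
\end{proof}

\subsection{The classification}

\begin{theorem}[Recognizing necessity]\label{thm:main}
Forward-solvability is $\NEXP$-complete, and needing bidirectionality is $\coNEXP$-complete, under polynomial-time
many-one reductions. Both remain hard on each of these classes:
\begin{enumerate}[leftmargin=2em,itemsep=0pt,label=(\alph*)]
\item topologies of depth two;
\item topologies of degree bounded by an absolute constant and depth $O(\log N)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Membership follows from Lemma~\ref{lem:upper}. If $\Phi$ is true, then $T_L(\Phi)$ is forward-solvable by
Lemma~\ref{lem:complete}. Conversely, by Lemma~\ref{lem:invariance} any forward rule makes each $\hat y$ a function of
$(x_i)_{i\in D_y}$, and so induces a strategy. If the rule is correct, this strategy wins everywhere by
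Lemma~\ref{lem:sound} with $\varepsilon=0$. Apply this equivalence to the formulas of Lemma~\ref{lem:hard}, with each
of the two wirings, and use \eqref{eq:union}.
\end{proof}

At depth two, a single query is easy to solve centrally. One checks that the pins do not collide, and matches the
agents running from rank $0$ to rank $2$ with unpinned slots of their cavities at rank $1$.

\begin{remark}[Depth and degree together]\label{rem:both}
If both are bounded by constants, cones have bounded size and a forward rule has a polynomial-size table. The rule
is correct if, for every query and every mask valid for it, the rule's own output is valid. Forward-solvability is
then in $\Sigma_2^{\mathsf p}$. So hardness cannot hold with both parameters constant unless
$\NEXP=\Sigma_2^{\mathsf p}$.
\end{remark}

\subsection{Why two queries are not enough}

\begin{corollary}[No small witnesses]\label{cor:witness}
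\leavevmode
\begin{enumerate}[leftmargin=2em,itemsep=1pt,label=(\alph*)]
\item The set of depth-two topologies that need bidirectionality is not in $\NP$.
\item For each $r\ge1$, some depth-two topology with $O(r)$ cells needs bidirectionality, although each set of fewer
than $2^{r+1}-1$ feasible queries is solved by a single flag-free forward-only machine.
\end{enumerate}
\end{corollary}

\begin{proof}
(a) Otherwise $\coNEXP\subseteq\NP\subseteq\EXP$. Taking complements gives
$\NEXP\subseteq\EXP\subseteq\coNEXP\subseteq\NP$, contrary to the nondeterministic time hierarchy \cite{sfm}.

(b) Let $u,v$ be universally quantified $r$-bit integers. Let $y$ depend on $u$, and $y'$ on $v$. Require that
$y=y'$ when $u\in\{v,v+1\}$, that $y=0$ when $u=0$, and that $y'=1$ when $v=2^r-1$. A circuit of size $O(r)$ checks
this, giving a formula $\Phi$ with $t=3$ and $O(r)$ clauses. It is false, since it equates consecutive terms of
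\[
y(0),\ y'(0),\ y(1),\ y'(1),\ \dots,\ y(2^r-1),\ y'(2^r-1)
\]
and requires the two ends to differ. Hence $T_0(\Phi)\sqcup\Lambda$ needs bidirectionality.

Each of the $2^{r+1}-1$ equalities is imposed by exactly one pair $(u,v)$. Given fewer queries than this, one such
pair is not $x(\theta)$ for any of them. Set the terms before the corresponding equality to $0$ and the others to
$1$, and evaluate the gate variables correctly. This strategy wins at every other pair. Apply
Lemmas~\ref{lem:complete} and~\ref{lem:triangle}.
\end{proof}

There are at most $4^N$ queries, so (b) is optimal up to the constant in the exponent.

\section{Bandwidth: the flag budget cannot be estimated}

Every topology has a machine with $kR=2N$ that uses no local channel. One OR flag announces the two endpoint bits of
each cell in turn. Every cell then knows the query and outputs its bit of a precomputed mask. We show that it is
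hard to tell whether almost this much is needed or none at all.

\begin{lemma}[Direct sum]\label{lem:sum}
Suppose that every randomized flag-free forward-only machine on $T$ has error at least $\delta\in(0,1)$. On $p$
disjoint copies of $T$, every randomized forward-only machine of error at most $1/2$ satisfies
\[
kR\ \ge\ p\log_2\frac1{1-\delta}-1\ \ge\ \delta p-1 .
\]
The same holds with backward-only machines throughout.
\end{lemma}

\begin{proof}
There are finitely many rules and queries. By the minimax theorem, there is a distribution on feasible queries of
$T$ under which each forward rule fails with probability at least $\delta$. Draw the queries of the copies
independently from it. A forward rule on the union acts separately on the copies, so it succeeds with probability at
most $(1-\delta)^p$. Fix the machine's random choice and apply Lemma~\ref{lem:rules}. Its success probability is at
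most $2^{kR}(1-\delta)^p$, so this quantity is at least $1/2$.
\end{proof}

For Aono's twelve-cell gadget $\delta=1/2$, so randomized machines need $kR\ge p-1$. This extends the deterministic
bound $kR\ge p$ of \cite{aono}.

\begin{theorem}[Hardness of the flag budget]\label{thm:flags}
For each fixed $\eta>0$, it is $\NEXP$-hard to distinguish these two cases for depth-two topologies:
\begin{enumerate}[leftmargin=2em,itemsep=1pt,label=(\alph*)]
\item a deterministic forward-only machine with $k=0$ and $R\le5$ is correct on all feasible queries;
\item every randomized forward-only or backward-only machine of error at most $1/2$ has $kR\ge N^{1-\eta}$.
\end{enumerate}
\end{theorem}

\begin{proof}
Take $\Phi$ from Lemma~\ref{lem:hard}, and let $T=T_0(\Phi)\sqcup\Lambda$ have $N_0\ge m$ cells. Form $p=N_0^b$
copies, for a constant $b$. If $\Phi$ is true, (a) holds by Lemmas~\ref{lem:complete}, \ref{lem:triangle}
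and~\ref{lem:rules}.

Otherwise consider a randomized flag-free forward-only machine on $T$ with error $\varepsilon$. It induces a random
strategy. By Lemma~\ref{lem:sound}, this strategy loses at each $x$ with probability at most
$mc_3\varepsilon=133m\varepsilon$. Averaging over the distribution of Lemma~\ref{lem:hard} gives
$\varepsilon\ge1/(266N_0)$. Backward-only machines have error at least $1/3$, because of $\Lambda$. Thus
Lemma~\ref{lem:sum} gives $kR\ge N_0^{b-1}/266-1$ in both directions. Since $N=N_0^{b+1}$, this is at least
$N^{1-\eta}$ when $b$ is large enough in terms of $\eta$.
\end{proof}

\section{Entanglement in place of the backward channel}

Entanglement cannot help on Aono's gadget. Its target has the same cone labels in two queries that force opposite
outputs, so every forward behaviour has error at least $1/2$. The obstruction in $T_L(\Phi)$ behaves differently.

Let $G$ be a finite two-player game with at least two questions per player. Count question pairs of probability
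zero as wins. Define $\Phi_G$ with universal variables $x_1,x_2$ ranging over the two question sets. It has a variable
$y_\alpha$ depending on $x_1$ for each answer $\alpha$ of the first player. Likewise it has $y'_\beta$, depending on
$x_2$, for each answer $\beta$ of the second. Apart from tautologies, its clauses are
\[
\bigvee_\alpha y_\alpha,\qquad \bigvee_\beta y'_\beta,\qquad
[x_1\ne u]\vee[x_2\ne v]\vee\neg y_\alpha\vee\neg y'_\beta\quad\text{for each losing }(u,v,\alpha,\beta).
\]
Then $\Phi_G$ is true exactly when $G$ has a perfect classical strategy.

\begin{lemma}[Games as topologies]\label{lem:games}
$T_0(\Phi_G)$ has a zero-error entangled forward-only machine if and only if $G$ has a perfect finite-dimensional
quantum strategy.
\end{lemma}

\begin{proof}
Given such a strategy, place the players' registers at the cells of $W_1$ in $\pi_1$ and $\pi_2$. The cell in $\pi_i$
learns $x(\theta)_i$ from its slot and performs the corresponding measurement. It sends the question and the answer to
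the other watchers in that slot. The watchers pass them to the bundles with $D_e=\{i\}$. Let $\mathbf y$ consist of
the indicator variables of the two answers. Each bundle cell now knows the literal that determines its priority, so
the cells can output $M(\theta,\mathbf y)$. All clauses are satisfied with probability one, and
Lemma~\ref{lem:complete} applies.

Conversely, take a zero-error machine. By the description of cones in Lemma~\ref{lem:invariance}, the sets
$\Cone(\bigcup_\alpha Z_{y_\alpha})$ and $\Cone(\bigcup_\beta Z_{y'_\beta})$ are disjoint. In test queries their labels
depend only on $x_1$ and only on $x_2$, respectively. Give each player the registers of one cone, and let each
simulate its cone on its question. The first answers some $\alpha$ with $\hat y_\alpha=1$, and the second some
$\beta$ with $\hat y'_\beta=1$. By Lemma~\ref{lem:sound} with $\varepsilon=0$, such answers exist and win with
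probability one.
\end{proof}

\begin{theorem}[Entangled machines]\label{thm:quantum}
\leavevmode
\begin{enumerate}[leftmargin=2em,itemsep=1pt,label=(\alph*)]
\item There are arbitrarily large topologies of depth two and bounded degree that an entangled forward-only machine
solves with zero error in $O(1)$ rounds, while every classical one-directional machine of error at most $1/2$ has
$kR=\Omega(N)$.
\item Existence of a zero-error entangled forward-only machine is $\RE$-complete under computable reductions. This
holds even for depth-two topologies that are promised to need bidirectionality.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) The Mermin--Peres magic square game $G_0$ has a perfect finite-dimensional quantum strategy and no perfect
classical one \cite{chtw}. So the fixed topology $S=T_0(\Phi_{G_0})\sqcup\Lambda$ needs bidirectionality, and has a
zero-error entangled forward-only machine. Every rule in either direction fails on one of its finitely many feasible
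queries. Hence Lemma~\ref{lem:sum} applies with some constant $\delta>0$. Take disjoint copies of $S$.

(b) Fix bounds on the rounds, the classical state and message sets, and the register dimensions. There are finitely
many classical transition tables. For each, the existence of a state and measurements with zero error is an
existential sentence over the reals, which is decidable. Enumerating the bounds gives membership in $\RE$.

Ji, Natarajan, Vidick, Wright and Yuen \cite{mipre} compute from a Turing machine a finite two-player game $G$ with the
following property. If the machine halts, $G$ has a perfect finite-dimensional quantum strategy. Otherwise no such
strategy wins with probability above $1/2$. The topology $T_0(\Phi_G)\sqcup S$ needs bidirectionality in both cases. By
Lemma~\ref{lem:games}, it has a zero-error entangled forward-only machine exactly in the first.
\end{proof}

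\section{The thin convention}

The forced-output lemma of \cite{aono} holds equally for path-supports and for \emph{thin} masks, in which each
agent's ON cells form a single path. For recognition the two conventions differ. Assume in this section that every
agent has a parking cell, as in $T_L(\Phi)$. A \emph{solo query} parks all agents except at most one. Call a cell
\emph{unavoidable} if it lies on every start--goal path of its agent.

\begin{proposition}[Thin outputs decouple]\label{prop:thin}
Suppose that every agent has a parking cell. Some forward rule gives a valid thin mask on all feasible queries if and
only if some forward rule gives, on each solo query, a valid thin mask in which every ON cell is private or
unavoidable. Deciding this is $\NP$-complete.
\end{proposition}

\begin{proof}
Take a rule that is correct on all feasible queries. Suppose that in a solo query the path of agent $A$ uses an
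avoidable cell $q$, whose slot is shared with agent $B$. Move both pins of $B$ into that slot. The query remains
feasible. The other cells of $A$ at the rank of $q$ see no change and remain OFF. Now $q$ must be OFF too, so $A$ has no
path, a contradiction.

Conversely, take a rule with the stated property. Let each cell apply it after replacing the other agents' labels by
those they have when parked. Each agent then outputs its solo path. Two such paths can share a slot only at two
unavoidable cells, in which case the query is infeasible.

There are at most $N^2$ solo queries, so the certificate of Lemma~\ref{lem:upper}, restricted to them, gives membership
in $\NP$. For hardness, take one agent of $T(H)$ with $H$ $3$-uniform, and add a parking cell. A vertex has the same
cone labels in all queries from the source to a hyperedge containing it. In every other type of query the cavity
consists of pins. So a thin rule exists exactly when some vertex set meets every hyperedge once. This is positive
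one-in-three satisfiability, which is $\NP$-complete \cite{schaefer}.
\end{proof}

\section{Related work}

\subsection{Deciding whether communication is needed}

The closest precedent for our question is due to Papadimitriou and Tsitsiklis \cite{pt}. They showed that it is
$\NP$-hard to decide whether two parties can make compatible decisions without communicating.
Theorem~\ref{thm:two} is a result of that kind. $\NEXP$-completeness under decentralized information is known for
dependency quantifiers \cite{petersonreif}, multi-prover proofs \cite{bfl,fl} and decentralized Markov decision
processes \cite{bernstein}.

In those problems, a reduction may specify which inputs occur and which outputs are acceptable. Here both are
dictated by the topology: all feasible pins occur, and all conflict-free path-supports are acceptable. The new step is
to encode a formula under these two constraints. The bundle uses the familiar fact that two majorities intersect; the
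hidden watcher is what makes a majority necessary.

\subsection{Other neighbours}

\paragraph{Locality.}
Naor and Stockmeyer \cite{ns} and Chang \cite{chang} study the problem of deciding the locality of a labelling problem
over a family of networks. We fix the problem and take one network as input.

\paragraph{Path finding with partial information.}
Nebel, Bolander, Engesser and Mattm\"uller \cite{nebel} analyse coordination without communication under uncertain
destinations. Zhu and Lin \cite{zhulin} compute universal plans for agents with limited sensors. In both, decisions
belong to moving agents. In a cellular machine they belong to space-time cells, and alternative cells of the same agent
may be unable to see one another.

\paragraph{Entanglement.}
Nonlocal games have been applied to rendezvous \cite{mironowicz} and to routing requests between servers \cite{dsw}.
We use the magic square game and the theorem of \cite{mipre} as given. Our addition is Lemma~\ref{lem:games}, which
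transfers perfect strategies in both directions.

\section{Discussion}

\subsection{What is not claimed}

\begin{enumerate}[leftmargin=1.8em,itemsep=2pt]
\item \textbf{No result for grids.} Our agents have different DAGs. We do not prove hardness when all agents use the
full time expansion of one undirected map.
\item \textbf{No result for restricted query families.} The soundness proof uses queries in which a start equals its
goal, as the model of \cite{aono} permits.
\item \textbf{No bound on cell memory.} Forward rules may have exponentially large tables. The impossibility statements
cover smaller machines too, but the classification concerns the unrestricted class.
\item \textbf{No hardware proposal.} Entangled machines are an idealized extension of the model.
\end{enumerate}

\subsection{Status of each claim}

All proofs are paper proofs. None has been mechanized, and none depends on a computation. The substantial external
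inputs are the two-prover characterization of $\NEXP$ in Lemma~\ref{lem:hard} and the theorem of \cite{mipre} in
Theorem~\ref{thm:quantum}(b). The other cited results used in proofs are classical.

\subsection{Future work}

Three cases remain open: agents sharing one map; the exact complexity when depth and degree are both constant, for
which Remark~\ref{rem:both} gives an upper bound; and thin outputs when agents need not have parking cells.

\section{Conclusion}

A one-directional cellular machine can fail because an output depends on information it never receives. It can also
fail because its cells have no consistent convention for sharing slots. For deterministic flag-free machines with
path-support output, this second obstruction makes the necessity of bidirectionality $\coNEXP$-complete, already at
depth two. It may take exponentially many queries to expose. Unlike the first obstruction, it can sometimes be removed
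by entanglement, and no algorithm decides in general whether it can.

\end{document}
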